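# A SUPERPOLYNOMIAL LOWER BOUND FOR COVERING A TRIANGLE BY OPTIMAL BASES, WITH AN APPLICATION TO TWO-COMMODITY PRODUCTION-TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many freely chosen optimal bases are needed to cover the triangle of outputs of three factories. For Kuno's production-transportation problem with total output $\delta$, at most $\delta^2$ are needed. We construct linear programs with $N$ inequalities and zero cost, feasible on the whole triangle, which need at least $N^{(\log_3N)/4}$ bases. When the number of variables is fixed at $2\cdot3^{L-1}$, the construction gives $\Omega(N^L)$, although $O(N)$ bases suffice on every segment. It follows that, if a second commodity shares capacitated routes, superpolynomially many bases can be needed even when $\delta=1$ and the optimal transportation cost is constant.

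*Key words.* Parametric linear programming, production-transportation problem, degeneracy, projection of polytopes, lower bound.

## 1. Introduction

Concave minimization problems with few nonlinear variables are often solved by treating those variables as parameters of a linear program. One covers the parameter set by pieces, on each of which a single basis is optimal, and evaluates the objective function at their vertices. Tuy et al. [13] applied this technique to production-transportation problems with three factories. Kuno [9] extended it to any number of additional warehouses. His parameter set is the triangle $\Delta$ of outputs with total $\delta$, and the integrality of the pieces leads to a pseudo-polynomial algorithm.

Two things can make the pieces numerous. First, the optimal value $f$ of the linear program may consist of exponentially many affine functions, as shown by Zadeh [14] and Murty [11]. Second, the basis may have to change inside a region where $f$ is affine. This degeneracy is usually handled by perturbation [6, 9]. However, as noted after Theorem 2.3 of [9], any finite covering will do. One might therefore hope that a good choice of bases always keeps the cost of degeneracy polynomial. We show that this fails for general linear constraints, and already for transportation of two commodities.

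The closest earlier results concern one parameter. Nemesch et al. [12] observe that a constant optimal value does not bound the number of bases. Black and Xue [3], extending [2], construct polytopes on which every coherent monotone path is exponentially long. In our terms, every way of breaking ties by a linear cost is then bad. This does not bound freely chosen bases. Indeed, in general position, the monotone form [7] of the Kalai–Kleitman theorem [8] covers a segment by $N^{O(\log d)}$ feasible bases, where $N$ is the number of inequalities and $d$ the number of variables. A superpolynomial lower bound for a segment would refute the polynomial Hirsch conjecture, because every edge path between the two ends gives a covering.

For a triangle, we prove a *lower* bound of the Kalai–Kleitman form. For $d=2\cdot3^{L-1}$ and infinitely many $N$, we construct systems for which every covering by feasible bases has at least

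$$\left(\frac{2N}{3d}\right)^{\log_3(3d/2)}$$

members. The pieces may overlap, the bases need not be connected by pivots, and the selected solution need not be continuous. The bound survives all sufficiently small changes of the data. To our knowledge, no superpolynomial bound for such coverings of a simplex of fixed dimension was known.

In Section 2, we state the covering problem and give upper bounds for one commodity and for one parameter. Section 3 describes the construction, and Section 4 proves the lower bound. In Section 5, we transfer it to production-transportation problems with two commodities.

## 2. Formulation of the problem

Let

$$\Delta=\{\mathbf y\in\mathbf R^3\mid y_1+y_2+y_3=\delta,\ \mathbf y\ge\mathbf 0\},$$

where $\delta>0$. Fixing the outputs $\mathbf y\in\Delta$ leaves a linear program

$$[\mathrm P(\mathbf y)]\qquad\text{minimize }\mathbf c^T\mathbf x\quad\text{subject to }A\mathbf x\ge E\mathbf y,$$

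with $A\in\mathbf R^{N\times d}$ and $E\in\mathbf R^{N\times3}$. Constant terms can be absorbed in $E\mathbf y$, since the sum of the $y_i$'s is fixed. We assume that the feasible set $X(\mathbf y)$ is nonempty and bounded for every $\mathbf y\in\Delta$, and denote the optimal value by $f(\mathbf y)$.

A *basis* $B$ is a set of $d$ inequalities whose rows in $A$ are linearly independent. Making them tight determines a point $\mathbf x_B(\mathbf y)$. The *piece* of $B$ is the closed convex set

$$F_B=\{\mathbf y\in\Delta\mid\mathbf x_B(\mathbf y)\in X(\mathbf y)\}.$$

If $B$ is dual feasible, it is optimal throughout $F_B$. The *covering number* $\beta$ is the least number of such optimal bases whose pieces cover $\Delta$. When $\mathbf c=\mathbf 0$, every basis is dual feasible. For programs in equality form, we define $\beta$ in the same way using the usual bases.

### 2.1. One commodity

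In [9], the program $[\mathrm P(\mathbf y)]$ is a Hitchcock problem. Three sources have supplies $y_1,y_2,y_3$, and all other supplies and all demands are integers.

**Proposition 2.1.** *For this Hitchcock problem, $\beta\le\delta^2$, whether or not it is degenerate.*

*Proof.* By Lemma 3.1 of [9], each piece is a polygon with integral vertices and with edges parallel to those of $\Delta$. The lines on which some $y_i$ is an integer cut $\Delta$ into $\delta^2$ triangles. A piece containing the centroid of one of these triangles therefore contains all of it. □

In particular, one basis is enough when $\delta=1$.

### 2.2. One parameter

With two factories, the parameter set is a segment. The argument of Larman [10] and Barnette [1] for diameters then gives a bound linear in $N$.

**Proposition 2.2.** *If $\mathbf c=\mathbf 0$, every segment $J\subset\Delta$ is covered by the pieces of at most $2^{d-1}N$ bases.*

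*Proof.* We identify $J$ with an interval of positive length and use induction on $d$, for all systems with nonempty bounded feasible sets over such an interval. Inequalities not involving $\mathbf x$ may be deleted. If $d=1$, there are at most $N$ bases.

Let $d\ge2$. Let $J_i$ be the closed interval of parameters for which inequality $i$ is tight at some feasible point. These intervals cover $J$. Starting from the left end $\tau_0$, repeatedly choose a $J_i$ that contains $\tau_{k-1}$ and has the largest right end, and call that end $\tau_k$. This reaches the right end of $J$ in finitely many steps. No $J_i$ contains both $\tau_{k-1}$ and a point beyond $\tau_k$, so each meets at most two of the open intervals $(\tau_{k-1},\tau_k)$. Thus, if $N_k$ of the $J_i$'s meet the $k$th open interval, then $\sum_kN_k\le2N$.

On that open interval, the other inequalities are never tight, and deleting them does not change the feasible sets. Turn the chosen inequality into an equation and eliminate one variable. The resulting system has nonempty bounded feasible sets over $[\tau_{k-1},\tau_k]$, so $2^{d-2}N_k$ bases suffice for it. Adding the chosen inequality to each gives bases of the original system. Their pieces cover the open interval, and hence its closure. Summing over $k$ completes the proof. □

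## 3. Construction of the linear program

Hereafter $\delta=1$. Fix integers $L\ge1$, $w\ge2$ and $r\ge2$. The value $r=2$ is enough for the results on bases.

We will associate a test point of $\Delta$ with each string of $L$ digits in $\{0,\dots,w-1\}$, so that every basis feasible at that point reveals the string. Reading digits by repeated folding is familiar from [11, 14]. A recursion that multiplies the size by a constant and the number of pieces by a large factor also underlies Carstensen's bound for parametric shortest paths [4], and shallow cuts of vertices are used in [2]. The additional point here is that the second parameter lets the same few inequalities make a shallow cut at every test point.

### 3.1. Test points

For $e\in\{0,1\}$ and $k\in\{0,\dots,w-1\}$, let

$$\ell_{ek}(z)=z^2-(z-2k-e)^2+2,\qquad\phi_e(z)=\max_k\ell_{ek}(z).\tag{3.1}$$

Each $\ell_{ek}$ is affine with slope in $[0,4w]$, so $\phi_e$ is Lipschitz with constant $4w$. If $2k<z<2k+1$, then $k$ is the unique maximizing index for both values of $e$, and

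$$\phi_1(z)-\phi_0(z)=2(z-2k)-1.\tag{3.2}$$

Given $\alpha\in\{0,\dots,w-1\}^L$, define

$$z_{L+1}=0,\qquad z_l=2\alpha_l+\frac14+\frac{z_{l+1}}{4w},\quad l=L,\dots,1.$$

**Lemma 3.1.** *For $l=1,\dots,L$ and $e=0,1$,*

$$2\alpha_l+\tfrac14\le z_l\le2\alpha_l+\tfrac34,\qquad1\le\phi_e(z_l)\le4w^2,$$

$$z_{l+1}=w+2w\bigl(\phi_1(z_l)-\phi_0(z_l)\bigr).$$

*Proof.* Backward induction gives $0\le z_{l+1}\le2w$ and the first assertion. The second follows from $z_l^2+1\le\phi_e(z_l)\le z_l^2+2$ and $z_l\le2w-5/4$. The third follows from (3.2). □

Let

$$\eta=400w^4,\qquad M_l=(2L\eta)^{2^{L-l}},\qquad H=32w^2M_1.$$

Then

$$M_L=2L\eta,\qquad M_{l-1}=M_l^2,\qquad\sum_{i\ge l}M_i\le2M_l.\tag{3.3}$$

We use the coordinates $s=4wy_1$ and $t=Hy_2$ on $\Delta$. The *test point* $\mathbf y^\alpha$ is given by

$$s=z_1,\qquad t=\sum_{i=1}^LM_i\bigl(\phi_0(z_i)+\phi_1(z_i)\bigr).\tag{3.4}$$

It satisfies $0<y_1<1/2$ and $0<y_2\le1/2$, and so lies in the relative interior of $\Delta$.

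### 3.2. A forest of inequalities

Each node of our forest has a *type* $(l,e)$, where $l\in\{1,\dots,L\}$ is its *level* and $e\in\{0,1\}$. A node of level $l$ has exactly one child of each type $(i,e')$ with $i<l$. Thus the nodes of level 1 are the leaves. Different nodes never share a child. The forest has $r$ roots of type $(l,0)$ for each $l=1,\dots,L$.

A tree whose root has level $l$ contains $3^{l-1}$ nodes. Its number $d_l$ of leaves satisfies

$$d_1=1,\qquad d_l=2(d_1+\dots+d_{l-1})\quad(l\ge2),$$

so that $d_1+\dots+d_L=3^{L-1}$.

We introduce one variable $x_v$ for each leaf $v$, and two affine functions $p_v,\zeta_v$ of $(\mathbf x,\mathbf y)$ for each node. For a leaf, let

$$p_v=x_v,\qquad\zeta_v=s.$$

For a node $v$ of level $l\ge2$, let $C(v)$ be its set of children, and let $v_0,v_1$ be its children of types $(l-1,0)$ and $(l-1,1)$. Define

$$p_v=\sum_{u\in C(v)}p_u-t,\qquad\zeta_v=w+\frac{2w(p_{v_1}-p_{v_0})}{M_{l-1}}.\tag{3.5}$$

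Each node $v$ of type $(l,e)$ contributes the $w$ linear inequalities

$$(v,k):\qquad p_v\ge M_l\,\ell_{ek}(\zeta_v),\qquad k=0,\dots,w-1.\tag{3.6}$$

Finally, we add

$$\sum_{v\text{ leaf}}x_v\le2dH,\tag{3.7}$$

and take $\mathbf c=\mathbf 0$. The numbers of variables and inequalities are

$$d=r\,3^{L-1},\qquad N=\frac{rw(3^L-1)}2+1.\tag{3.8}$$

Since $M_1$ has $O(2^L\log(Lw))$ binary digits, all coefficients are rational numbers of length polynomial in $N$.

**Lemma 3.2.** *For every $\mathbf y\in\Delta$, the point $\bar{\mathbf x}=(H,\dots,H)$ satisfies all the inequalities strictly, and $X(\mathbf y)\subset[0,2dH]^d$.*

*Proof.* Every node other than a leaf has at least two children, and $t\le H$. By induction, $p_v\ge H$ at $\bar{\mathbf x}$ for every $v$. At this point, $p_v$ depends on $v$ only through its level, so $\zeta_v=w$ unless $v$ is a leaf. Hence $0\le\zeta_v\le4w$ for all $v$, and the right side of (3.6) is at most $M_1(16w^2+2)<H$. Inequality (3.7) is also strict.

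For a leaf $v$, inequality $(v,0)$ implies $x_v\ge M_1>0$. Together with (3.7), this proves the last assertion. □

**Example 3.1.** Consider a node $v$ of level 2 at a test point. The inequalities of its two leaves define a quadrant with corner $M_1(\phi_0(z_1),\phi_1(z_1))$. At this corner, $\zeta_v=z_2$. Subtracting $t$ in (3.5) cancels the terms of order $M_1$, whatever the first digit is. The inequalities of $v$ therefore cut off the corner only to a depth of order $M_2=\sqrt{M_1}$. Along so short an edge, $\zeta_v$ hardly changes. Thus both new vertices lie on inequality $(v,\alpha_2)$.

## 4. Lower bound on the covering number

### 4.1. Tight inequalities at a test point

Fix $\alpha$ and an arbitrary $\mathbf x\in X(\mathbf y^\alpha)$. For a node $v$ of type $(l,e)$, put

$$\rho_v=p_v-M_l\phi_e(z_l).$$

The inequalities of $v$ together say that

$$\rho_v\ge M_l\bigl(\phi_e(\zeta_v)-\phi_e(z_l)\bigr).\tag{4.1}$$

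Inequality $(v,k)$ is tight if and only if equality holds in (4.1) and $k$ attains the maximum defining $\phi_e(\zeta_v)$.

Suppose $l\ge2$. From (3.4) and (3.5), we have

$$\sum_{u\in C(v)}\rho_u=\rho_v+\gamma_v,\tag{4.2}$$

where

$$\gamma_v=M_l\phi_e(z_l)+\sum_{i\ge l}M_i\bigl(\phi_0(z_i)+\phi_1(z_i)\bigr).$$

Lemma 3.1 and (3.3) give

$$3M_l\le\gamma_v\le20w^2M_l,\qquad\zeta_v-z_l=\frac{2w(\rho_{v_1}-\rho_{v_0})}{M_l^2}.\tag{4.3}$$

**Lemma 4.1.** *Every node $v$ satisfies $\rho_v\ge-\eta$. If $v$ has level $l$ and $(v,k)$ is tight, then $\rho_v\le\eta$ and $k=\alpha_l$.*

*Proof.* We use induction on $l$. For a leaf, $\zeta_v=z_1$, and the assertions follow from (4.1) and Lemma 3.1.

Let $l\ge2$. Each child satisfies $\rho_u\ge-\eta$, and hence $|\rho_u|\le\rho_u+2\eta$. There are fewer than $2L$ children, and $4L\eta\le2M_l$. Therefore (4.2) and (4.3) yield

$$\sum_{u\in C(v)}|\rho_u|\le|\rho_v|+22w^2M_l,$$

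and consequently

$$|\zeta_v-z_l|\le\frac{2w\bigl(|\rho_v|+22w^2M_l\bigr)}{M_l^2}.\tag{4.4}$$

If $\rho_v>0$ and no inequality of $v$ is tight, there is nothing to prove. Otherwise, either $\rho_v\le0$ or equality holds in (4.1). In both cases,

$$|\rho_v|\le M_l|\phi_e(\zeta_v)-\phi_e(z_l)|\le4wM_l|\zeta_v-z_l|\le\frac{8w^2}{M_l}|\rho_v|+176w^4.$$

Since $8w^2/M_l\le1/2$, we obtain $|\rho_v|\le352w^4\le\eta$. Substituting this in (4.4), and using $M_l\ge800w^4$, gives

$$|\zeta_v-z_l|\le\frac{46w^3}{M_l}<\frac14.$$

By Lemma 3.1, we have $2\alpha_l<\zeta_v<2\alpha_l+1$. Thus $\alpha_l$ is the only maximizing index in $\phi_e(\zeta_v)$. □

In particular, each node has at most one tight inequality.

**Lemma 4.2.** *If $v$ has level $l$, at most $d_l-1$ inequalities belonging to proper descendants of $v$ are tight.*

*Proof.* This is clear for a leaf. Let $l\ge2$. If every child had a tight inequality, then Lemma 4.1, (4.2) and (4.3) would give

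$$\rho_v\le2L\eta-3M_l\le-2M_l<-\eta,$$

contrary to Lemma 4.1. Hence some child has no tight inequality.

By induction, the tree rooted at a child of level $i$ has at most $d_i$ tight inequalities, and at most $d_i-1$ if the child itself has none. Summing over the children gives at most $d_l-1$. □

**Lemma 4.3.** *Let $B$ be a set of at least $d-r+2$ inequalities. There is at most one $\alpha$ for which some point of $X(\mathbf y^\alpha)$ makes all of $B$ tight.*

*Proof.* Suppose $B$ is tight at a point of $X(\mathbf y^\alpha)$. A tree with root of level $l$ contributes at most $d_l$ members to $B$. By Lemma 4.2, it contributes at most $d_l-1$ unless $B$ contains an inequality of its root. The numbers of leaves of all the trees add up to $d$, and (3.7) contributes at most one more member.

If, for some $l$, the set $B$ contained no inequality of the $r$ roots of level $l$, we would have $|B|\le d-r+1$. Hence, for every $l$, it contains an inequality $(v,k)$ with $v$ of level $l$. Lemma 4.1 gives $\alpha_l=k$. Thus $B$ determines every digit of $\alpha$. □

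### 4.2. Covering by bases and by faces

By Lemma 3.2, the set

$$Q=\{(\mathbf x,\mathbf y)\mid\mathbf y\in\Delta,\ \mathbf x\in X(\mathbf y)\}$$

is a polytope of dimension $d+2$. It has at most $N+3$ facets and projects onto $\Delta$.

**Theorem 4.4.** *For all integers $L\ge1$, $w\ge2$ and $r\ge2$, the system (3.6)–(3.7), whose size is given by (3.8), has the following properties.*

(i) *Every family of bases whose pieces cover $\Delta$ has at least $w^L$ members.*

(ii) *Every family of faces of $Q$ of dimension at most $r$ whose projections cover $\Delta$ has at least $w^L$ members.*

(iii) *After any sufficiently small change of $A$ and $E$, the feasible sets remain nonempty and bounded, and (i) and (ii) remain true.*

*Proof.* There are $w^L$ strings $\alpha$. A basis consists of $d\ge d-r+2$ inequalities, so by Lemma 4.3 its piece contains $\mathbf y^\alpha$ for at most one $\alpha$. This proves (i).

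On a face of dimension at most $r$, at least $d+2-r$ defining inequalities of $Q$ are tight. If its projection contains a test point, none of them is of the form $y_i\ge0$, because test points are interior to $\Delta$. Lemma 4.3 now proves (ii).

For (iii), consider any sequence of data converging to $(A,E)$. Eventually, $\bar{\mathbf x}$ is strictly feasible on all of $\Delta$. The feasible sets are also eventually uniformly bounded. Otherwise, normalizing an unbounded sequence of feasible points would give $\mathbf u\ne\mathbf0$ with $A\mathbf u\ge\mathbf0$, contrary to Lemma 3.2.

If Lemma 4.3 failed infinitely often along the sequence, we could pass to a subsequence with the same set $B$, the same two strings, and convergent feasible points. The limits would contradict Lemma 4.3 for $(A,E)$. Hence that lemma holds in a neighborhood of $(A,E)$, and so do (i) and (ii). □

**Corollary 4.5.** *For $r=2$, the programs above have $d=2\cdot3^{L-1}$, $f\equiv0$ and*

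$$\beta\ge\left(\frac{2N}{3d}\right)^{\log_3(3d/2)}.$$

*If also $w=3^L$, then $\beta\ge N^{(\log_3N)/4}$.*

*Proof.* By (3.8), we have $3^L=3d/2$ and $N\le3^Lw$. This gives the first bound. If $w=3^L$, then $\log_3N\le2L$ and $\beta\ge3^{L^2}$. □

Thus, for a fixed number of variables and zero cost, two and three factories behave differently. On a segment, linearly many bases always suffice by Proposition 2.2. On a triangle, no bound $C(d)N^\kappa$ holds with an exponent $\kappa$ independent of $d$, whatever the function $C$.

## 5. Transportation of two commodities

We now return to a network with $m$ sources and $n$ markets. Three factories and $m-3$ warehouses supply the first commodity, as in [9]. A second commodity has fixed supplies and demands, and the two share routes of unit capacity. Fixing the outputs gives

$$[\mathrm T(\mathbf y)]\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i,j}(c_{ij}x_{ij}+c'_{ij}x'_{ij})\\[2mm]
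\text{subject to}&\displaystyle\sum_jx_{ij}=\begin{cases}y_i,&i\le3,\\a_i,&i\ge4,\end{cases}\qquad\sum_ix_{ij}=b_j,\\[4mm]
&\displaystyle\sum_jx'_{ij}=a'_i,\qquad\sum_ix'_{ij}=b'_j,\\[3mm]
&x_{ij}+x'_{ij}\le1,\qquad x_{ij},\,x'_{ij}\ge0.
\end{array}\right.$$

### 5.1. Encoding additions

Itai [5] showed that two-commodity flows can express general linear constraints. We need a version that preserves vertices and the three parameters, and so include a proof.

**Lemma 5.1.** *Consider $h\ge1$ equations of the form $\xi_i+\xi_j=\xi_k$, with repeated indices allowed. Their variables lie in $[0,1]$, and three of them are fixed at $y_1,y_2,y_3$. Suppose the solution set $S(\mathbf y)$ is nonempty for every $\mathbf y\in\Delta$.*

*Then there is an instance of $[\mathrm T(\mathbf y)]$ with $\delta=1$, $m+n=O(h)$, unit demands, fixed supplies in $\{0,1,2\}$ and costs in $\{1,2\}$, whose optimal value is constant on $\Delta$. A fixed coordinate projection maps its set of optimal solutions bijectively onto $S(\mathbf y)$.*

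*Proof.* We declare certain routes *open* to a commodity. They cost 1 for that commodity, and all other costs are 2. Supplies not mentioned are zero. Consider first the solutions that use only open routes.

Create a *cell* for each occurrence of a variable in an equation, and one extra cell for each $y_i$. A cell has a warehouse holding one unit of each commodity, and two markets $T^+,T^-$, each demanding one unit of each. Its two routes are open to both commodities, so both must be full. Let $\xi\in[0,1]$ be the amount of the first commodity sent to $T^-$. The remaining demands for the two commodities are then

$$(\xi,\,1-\xi)\ \text{ at }T^+,\qquad(1-\xi,\,\xi)\ \text{ at }T^-.$$

We meet these demands as follows. Each new route is open only to the commodity supplied by its source.

- Order the cells of each variable cyclically. For each cell, add a warehouse with one unit of the second commodity. Join it to $T^-$ of this cell and to $T^+$ of the next. Its supply equation says that the two cells have the same value.
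- For an equation $\xi_i+\xi_j=\xi_k$, add a warehouse with one unit of the first commodity. Join it to $T^+$ of the first two cells and to $T^-$ of the third. Join another warehouse, with two units, to the other three markets. Each of the two supply equations is equivalent to $\xi_i+\xi_j=\xi_k$.
- Join factory $i$ to $T^+$ of the extra cell for $y_i$, which forces the value of that cell to be $y_i$. Join a warehouse with two units of the first commodity to the markets $T^-$ of the three extra cells. Its supply equation is $y_1+y_2+y_3=1$.

Each market has exactly one open route from outside its cell for each commodity. The cell values therefore determine all shipments, and the capacities are respected. Thus reading one cell value for each variable is a bijection from these solutions onto $S(\mathbf y)$.

Every feasible solution ships $2n$ units. Its cost is at least $2n$, with equality exactly when it uses only open routes. Since $S(\mathbf y)\ne\emptyset$, these are the optimal solutions. □

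### 5.2. The number of optimal bases

**Theorem 5.2.** *There is an infinite family of instances of $[\mathrm T(\mathbf y)]$ with $\delta=1$, all fixed supplies, demands and costs in $\{0,1,2\}$, and constant optimal value on $\Delta$, for which*

$$\beta\ge(m+n)^{\Omega(\log(m+n))}.$$

*Proof.* Take the system of Section 3 with $r=2$ and $w=3^L$. Its variables are nonnegative by Lemma 3.2. Clear denominators, add slack variables, and replace the constant 1 by $y_1+y_2+y_3$. Each constraint then equates two linear forms with nonnegative integer coefficients. Evaluate both forms by doubling and adding, and identify the two results. This gives $N^{O(1)}$ equations of the form $\xi_i+\xi_j=\xi_k$ in nonnegative variables.

The new variables are determined by $(\mathbf x,\mathbf y)$, and all values are at most $2^q$ for some $q=N^{O(1)}$. Replace each $y_i$ in this homogeneous system by $2^{-q}y_i$, obtained from $y_i$ through $q$ equations of the form $\xi+\xi=\xi'$. All variables now lie in $[0,1]$.

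Lemma 5.1 gives an instance with $m+n=N^{O(1)}$. A linear map, independent of $\mathbf y$, takes its set of optimal solutions bijectively onto $X(\mathbf y)$.

Let $B$ be an optimal basis of this instance. The image $\mathbf x(\mathbf y)$ of its basic solution is affine in $\mathbf y$, and is a vertex of $X(\mathbf y)$ for every $\mathbf y\in F_B$. Suppose $F_B$ contains $\mathbf y^\alpha$ and $\mathbf y^{\alpha'}$. At their midpoint, at least $d$ of the inequalities (3.6)–(3.7) are tight. Their slacks are affine and nonnegative along the segment, so they vanish at both ends. Lemma 4.3 gives $\alpha=\alpha'$.

Hence $\beta\ge w^L\ge N^{(\log_3N)/4}$, and the theorem follows from $m+n=N^{O(1)}$. □

For $\delta=1$, one commodity needs a single basis, while two commodities can need superpolynomially many. Consequently, no extension of the method of [9] that covers $\Delta$ by optimal bases of $[\mathrm T(\mathbf y)]$ can run in time polynomial in $m$, $n$, the numerical data and the number of affine pieces of $f$.

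**Remark.** These bounds concern the number of bases. They do not make the minimization itself hard: when $f$ is constant, a concave production cost is minimized at a corner of $\Delta$. We also do not prove a matching upper bound, and leave open whether $N^{O(\log d)}$ feasible bases always suffice to cover a triangle.
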